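# A Constrained Eigenvalue Problem on a Nonsingular Intersection of Quadrics

Claude

*Autonomous unpublished manuscript*

## 1 INTRODUCTION

We study the minimization of a quadratic form under linear constraints and several quadratic ones. The data are

- $A$: real symmetric matrix of order $n+m$
- $N$: real $(n+m)$-by-$m$ matrix of rank $m$
- $t$: real vector with $\|(N^T)^+t\|<1$
- $g_2,\dots,g_p$: real polynomials of degree at most two, where $1\le p\le n$.

We look for a vector $x$ with

$$x^TAx=\min \tag{1}$$

among those that satisfy

$$N^Tx=t, \tag{2}$$

$$x^Tx=1,\qquad g_2(x)=\dots=g_p(x)=0. \tag{3}$$

For $p=1$ this is the problem of Gander, Golub and von Matt [7]. Their main result (Theorems 5.1–5.3 and the linearization in their Section 5.2) places every Lagrange multiplier in the spectrum of one matrix of order $2n$. This matrix depends polynomially on the objective. No objective is excluded, not even one with infinitely many stationary points. The result was developed further, always for one quadratic constraint, in [1,2,18].

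For $p=2$, the method of [9,15] attaches a bordered matrix of order $2n+1$ to each constraint. It couples the two in a pencil of order $(2n+1)^2$, and it perturbs degenerate data. Multiparameter eigenvalues are applied to several equality constraints in [14]. A polynomial-time method of a different kind is given in [4].

For generic data the number of complex stationary points is [11]

$$\nu:=2^p\binom np .$$

The classical multiplication matrices [6] then give an eigenvalue problem of order $\nu$. However, that construction divides by quantities that depend on the objective, and it fails when the stationary points are not finite in number.

We extend the theorem of [7] to every $p$, with order $\nu$ and with no exceptional objective. We assume that the constraints are *nonsingular*: after (2) has been eliminated, their gradients are independent at every complex feasible point, including the points at infinity. This always holds for $p=1$, and it holds for almost all $g_2,\dots,g_p$. The results are as follows.

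1. There are commuting matrices $M_1,\dots,M_p$ of order $\nu$, polynomial in the objective, whose joint eigenvalues are, for every objective, exactly the multipliers of the homogenized complex Lagrange equations (Theorem 4.1). Nonsingularity is necessary for this. For $p=2$ the order is $2n(n-1)$.
2. For $p<n$, no regular pencil of smaller order that is rational in the objective can deliver even the first multiplier of the minimizer, on any open set of objectives of the reduced problem (4) below (Theorem 4.2).
3. Under a stronger but still generic assumption on the constraints, there are larger commuting matrices, of order $O(n^p)$ for fixed $p$, whose entries have degree at most $p+1$ and whose joint eigenvalues include all multipliers (Theorem 5.1). For $p=1$ one obtains the matrix of [7] itself.

The tools come from elimination theory. We take the cohomology of Koszul complexes as in Weyman's method [17]. Jacobian determinants as additional equations go back to Sylvester (cf. [5,10]). Complexes of the kind used in Section 5 were applied to other multilinear systems in [3]. Our contribution is to find, for the Lagrange equations, complexes of length $p$. This length is what makes one family of matrices serve all objectives.

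## 2 PROBLEM SIMPLIFICATION

### 2.1 Removing the Linear Constraint

We proceed as in [7]. Let $P^TN=\begin{bmatrix}R\\0\end{bmatrix}$ be a QR-decomposition. The solutions of (2) are $x=P\begin{bmatrix}y\\z\end{bmatrix}$ with $y=R^{-T}t$ and $z\in\mathbb R^n$. Up to an additive constant in the objective, the problem becomes

$$\begin{aligned} z^TCz-2b^Tz&=\min\\ z^TC_jz-2b_j^Tz+c_j&=0,\qquad j=1,\dots,p,\end{aligned} \tag{4}$$

with symmetric $C$ and $C_j$. The first constraint is the sphere $z^Tz=s^2$, where $s^2=1-y^Ty>0$. Its special form will be used only where we say so.

From now on the constraints are fixed, and the *objective* $(C,b)$ varies freely. It depends linearly on $A$, and for $t\neq0$ every real pair $(C,b)$ occurs.

### 2.2 Stationary Points

Put $C(\lambda)=C-\sum_j\lambda_jC_j$ and $b(\lambda)=b-\sum_j\lambda_jb_j$. A feasible $z$ is stationary if

$$C(\lambda)z=b(\lambda) \tag{5}$$

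for some $\lambda\in\mathbb R^p$. We introduce homogeneous coordinates $w=(w_0,\dots,w_n)^T$ and the matrices

$$Q_j=\begin{bmatrix}c_j&-b_j^T\\-b_j&C_j\end{bmatrix},\qquad G_j=\begin{bmatrix}-b_j&C_j\end{bmatrix},\qquad H(\lambda)=\begin{bmatrix}-b&C\end{bmatrix}-\sum_j\lambda_jG_j .$$

With $q_j(w)=w^TQ_jw$, the *homogeneous Lagrange equations* are

$$H(\lambda)w=0,\qquad q_1(w)=\dots=q_p(w)=0,\qquad w\ne0. \tag{6}$$

We call $\lambda\in\mathbb C^p$ a *multiplier* if (6) has a solution $w\in\mathbb C^{n+1}$. Transposition never includes conjugation. The stationary points of (4) are the real solutions of the form $w=(1,z)$. We write $Y$ for the set of common zeros of $q_1,\dots,q_p$ in complex projective space $\mathbb P^n$.

### 2.3 Nonsingular Constraints

The constraints are *nonsingular* if

$$\Big(\sum_j\mu_jG_j\Big)w=0,\qquad q_1(w)=\dots=q_p(w)=0 \tag{7}$$

has no complex solution with $\mu\neq0$ and $w\ne0$. Then $Y$ is smooth of dimension $n-p$ and meets the hyperplane $w_0=0$ transversally.

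If (7) has such a solution, every multiple of $\mu$ is a multiplier for the objective $(0,0)$. The multipliers then cannot be the joint eigenvalues of any matrices.

The assumption also matters for real stationary points. Take $n=3$, the constraints $z^Tz=1$ and $2z_1z_2=0$, and the objective $C=0$, $b=(\varepsilon,1,1)^T$. The point $z=(\varepsilon,0,1)^T/\sqrt{1+\varepsilon^2}$ is stationary with $\lambda_2=-1/z_1$. This is unbounded as $\varepsilon\to0$, so it is not an eigenvalue of a matrix that is continuous in the objective.

In Section 5 only, we need more. The constraints are *strongly nonsingular* if

$$\Big(\sum_j\mu_jG_j\Big)v=\Big(\sum_j\mu_jG_j\Big)w=0,\qquad v^TQ_1w=\dots=v^TQ_pw=0 \tag{8}$$

has no complex solution with $\mu,v,w$ all nonzero. Taking $v=w$ shows that such constraints are nonsingular. The sphere alone is strongly nonsingular, since (8) forces $v$ and $w$ to be multiples of $e_0=(1,0,\dots,0)^T$, while $e_0^TQ_1e_0=-s^2$.

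**LEMMA 2.1.** If the first constraint is the sphere, the constraints are strongly nonsingular for all $(Q_2,\dots,Q_p)$ outside a proper algebraic subset.

**PROOF.** First let all the $Q_j$ range over the complex symmetric matrices. The tuples for which (8) is solvable form an algebraic set, because $\mu,v,w$ range over projective spaces.

Fix $\mu,v,w$, and replace one $Q_j$ with $\mu_j\ne0$ by $Q=\sum\mu_jQ_j$. Then (8) imposes one linear condition on each of the other $p-1$ matrices. This balances the $p-1$ parameters of $\mu$. The conditions on $Q$ are

$$Qv=\alpha e_0,\qquad Qw=\beta e_0,\qquad \alpha w_0=\beta v_0=0\quad\text{for some }\alpha,\beta.$$

*Case 1: $v$ and $w$ are independent.* Let $\kappa$ be the number of zeros among $v_0,w_0$. The map $Q\mapsto(Qv,Qw)$ has rank $2n+1$, so there are $2n+1-\kappa$ conditions. The pair $(v,w)$ has $2n-\kappa$ parameters.

*Case 2: $v$ and $w$ are parallel.* Let $\kappa=1$ if $w_0=0$, and $\kappa=0$ otherwise. There are $n+1-\kappa$ conditions and $n-\kappa$ parameters.

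In both cases the conditions outnumber the parameters, so the algebraic set is proper. It is invariant under complex affine changes of $z$ and under scaling of $w_0$. These changes take a generic $Q_1$ to $\operatorname{diag}(-s^2,I)$. Hence the set remains proper when $Q_1$ is fixed at this value. □

## 3 COMMUTING MATRICES

Both of our eigenvalue problems come from linear equations whose coefficients are polynomials in the entries of $H(\lambda)$. In this section we turn such equations into commuting matrices.

### 3.1 Complexes of Length $p$

Let $H$ be an $n$-by-$(n+1)$ matrix of indeterminates, and let $\mathcal A=\mathbb R[H]$ be graded by degree. Consider a complex

$$F:\quad 0\to F_p\to\dots\to F_1\to F_0\to0 \tag{9}$$

of free $\mathcal A$-modules. We assume that they have finite homogeneous bases of nonnegative degrees and that the maps preserve degrees. Put

$$\pi_F(\tau)=\sum_k(-1)^k\sum_{e\text{ in the basis of }F_k}\tau^{\deg e}.$$

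We call the basis elements of $F_0$ the *unknowns*, and the images of the basis elements of $F_1$ the *relations*.

Substituting a complex matrix $H_*$ for $H$ gives a complex $F(H_*)$ of vector spaces. A *solution at $H_*$* is a linear functional on $F_0(H_*)$ that annihilates the relations. If $F(H_*)$ is exact, the only solution is zero.

**LEMMA 3.1.** Suppose that $F(\sum\mu_jG_j)$ is exact for every nonzero $\mu\in\mathbb C^p$. Then $\pi_F(\tau)/(1-\tau)^p$ is a polynomial. Let $d$ be its degree and $\nu_F$ its value at $\tau=1$.

There are matrices $M_1,\dots,M_p$ of order $\nu_F$ whose entries are real polynomials in $(C,b)$ of degree at most $d+1$, with the following property. For every real or complex objective they commute, and for every $\lambda\in\mathbb C^p$ the space

$$\{y: M_jy=\lambda_jy,\ j=1,\dots,p\}$$

is isomorphic to the space of solutions at $H(\lambda)$.

**PROOF.** We use the acyclicity lemma of [12] in the following form. If a complex of finitely generated graded free modules over $\mathbb R[\lambda_1,\dots,\lambda_p]$ has the shape (9) and finite-dimensional homology, then it has homology only at $F_0$.

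Substitute $H=H(\lambda)$ in $F$, treating $C,b,\lambda$ as indeterminates of degree one. Let $E$ be the cokernel of $F_1\to F_0$ over $\mathbb R[C,b,\lambda]$. Setting $(C,b)=0$ gives a complex $F^0$ over $\mathbb R[\lambda]$ with cokernel $E^0$.

By assumption, $F^0$ becomes exact on evaluation at any complex $\lambda\ne0$. By Nakayama's lemma its homology is supported at the origin, and so it is finite-dimensional. Hence $F^0$ is a resolution of $E^0$, and $E^0$ is a finite-dimensional graded space with Hilbert series $\pi_F(\tau)/(1-\tau)^p$. Choose a basis $\mathcal B$ of $E^0$ consisting of products $\lambda^\alpha e$, where $e$ is an unknown. It has $\nu_F$ elements, with degrees between $0$ and $d$.

The substituted complex consists of free modules over $\mathcal P=\mathbb R[C,b]$. Therefore $\operatorname{Tor}_1^{\mathcal P}(E,\mathbb R)$ is a quotient of the homology of $F^0$ at $F^0_1$, which is zero. By the graded Nakayama lemma, $E$ is a free $\mathcal P$-module with basis $\mathcal B$. Define $M_j$ by

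$$\lambda_ju=\sum_{u'\in\mathcal B}(M_j)_{uu'}\,u'\quad\text{in }E,\qquad u\in\mathcal B. \tag{10}$$

These matrices commute because the $\lambda_j$ do. The entry $(M_j)_{uu'}$ is homogeneous of degree $\deg u+1-\deg u'\le d+1$.

Now give $(C,b)$ numerical values. A vector $y\in\mathbb C^{\mathcal B}$ defines a functional $\varphi$ on the specialized module by $\varphi(u)=y_u$. By (10), we have $M_jy=\theta_jy$ for all $j$ if and only if $\varphi$ vanishes on all multiples of the $\lambda_j-\theta_j$. Such functionals are precisely the solutions at $H(\theta)$. □

### 3.2 Calculating the Matrices

Only the relations are needed for the calculation. Multiply them by monomials in $\lambda$, up to total degree $d+1$, and regard the results as linear equations in the products $\lambda^\alpha e$.

For $(C,b)=0$ the equations split by degree. Gaussian elimination in each degree selects $\mathcal B$, together with a square nonsingular subsystem for the remaining products.

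For any other objective, the selected equations acquire only terms $\lambda^\alpha e$ of lower degree. They form a block triangular system whose diagonal blocks do not depend on the objective. Back substitution gives (10). Thus one never divides by a quantity that depends on $C$ or $b$.

## 4 EIGENVALUE PROBLEM OF LEAST ORDER

As unknowns we take the monomials $w^\beta$ with $|\beta|=p$. They have degree zero in the grading of Section 3.

For a set $I\subseteq\{1,\dots,n\}$ with $|I|=n-p+1$, let $H_I$ consist of the rows of $H$ indexed by $I$. Put

$$J_I(H,w)=\det\begin{bmatrix}Q_1w&\cdots&Q_pw&H_I^T\end{bmatrix}.$$

This is a form of degree $p$ in $w$. We use the relations

$$q_j(w)\,w^\beta\ \ (|\beta|=p-2),\qquad (Hw)_a\,w^\beta\ \ (|\beta|=p-1),\qquad J_I(H,w). \tag{11}$$

The transpose of the matrix in $J_I$ maps $w$ to $(q_1,\dots,q_p,H_Iw)$. By Cramer's rule,

$$w_kJ_I\ \text{ lies in the ideal }\ (q_1,\dots,q_p,Hw),\qquad k=0,\dots,n. \tag{12}$$

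So all the relations vanish at every solution of (6).

### 4.1 Solvability

Assume that $1\le p\le n$ and that the constraints are nonsingular.

**THEOREM 4.1.** The relations (11) yield matrices $M_1,\dots,M_p$ of order $\nu=2^p\binom np$, whose entries are real polynomials in $(C,b)$ of degree at most $n-p+1$. For every real or complex objective the following holds.

1. The matrices commute.
2. A vector $\lambda\in\mathbb C^p$ is a joint eigenvalue if and only if it is a multiplier, that is, if and only if (6) is solvable.
3. If $\lambda$ is a multiplier and $H(\lambda)$ has rank $n$, the joint eigenspace is one-dimensional. It is spanned by the vector of the monomials $\lambda^\alpha w^\beta\in\mathcal B$, evaluated at the solution of (6).

**PROOF.** We construct a complex (9) with the relations (11) and apply Lemma 3.1.

Recall that $\mathcal O(k)$ on $\mathbb P^n$ has cohomology only in degree $0$ if $k\ge0$, only in degree $n$ if $k\le-n-1$, and none otherwise [8, III.5]. For every integer $k$ its Euler characteristic is

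$$[\xi^n]\,(1-\xi)^{-k-1}, \tag{13}$$

where $[\xi^n]$ denotes the coefficient of $\xi^n$.

*Step 1: the complex.* On $\mathbb P^n$ over $\mathcal A$, let $X$ be the zero scheme of $q_1,\dots,q_p$ and the $n$ entries of $Hw$. Let $\mathcal K$ be the Koszul complex of these forms, twisted by $\mathcal O(p)$. A choice of $r$ entries of $Hw$ and $i$ of the $q_j$ contributes to $\mathcal K_{r+i}$ a summand $\mathcal O(p-r-2i)$, to which we give degree $r$.

On the chart $w_k=1$, the entries of $Hw$ can replace column $k$ of $H$ as coordinates. The $q_j$ do not involve $H$ and have independent differentials along $Y$. So the forms are a regular sequence along $X$, and $\mathcal K$ resolves $\mathcal O_X(p)$.

Let $\check C$ be the total Čech complex of $\mathcal K$ for the standard covering. It contains $F'=\mathrm H^0(\mathcal K)$ as a subcomplex. Put $F''_k=\mathrm H^n(\mathcal K_{k+n})$. The natural map $\check C/F'\to F''$ is surjective, and it is a quasi-isomorphism because there is no intermediate cohomology. Since $F''$ is a bounded complex of graded free modules, this map has a section that is a graded chain map. Let $F\subseteq\check C$ be the preimage of the image of the section. Then $F$ is quasi-isomorphic to $\check C$, it contains $F'$ as a subcomplex, and

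$$F_k\cong F'_k\oplus F''_k.$$

A summand contributes to $F'_k$ only if $r+2i\le p$, and then $0\le k=r+i\le p$. It contributes to $F''_k$ only if $r+2i\ge n+p+1$, and then

$$1\le p+1-i\le k=r+i-n\le p .$$

Thus $F$ has the shape (9), and $F_0$ consists of the forms of degree $p$ in $w$.

In the last display, $k=1$ forces $i=p$ and $r=n-p+1$. The summand is then $\mathcal O(-n-1)$, whose top cohomology has rank one. So $F''_1$ has exactly $\binom n{p-1}$ basis elements, all of degree $n-p+1$.

*Step 2: the relations.* The homology of $F$ at $F_0$ is $\mathrm H^0(X,\mathcal O_X(p))$, and the map from $F_0$ to it is restriction. Hence the image $\mathcal J$ of $F_1$ consists of the forms that restrict to zero on $X$. By (12), every $J_I$ lies in $\mathcal J$.

The image $\mathcal J'$ of $F_1'$ is generated by the first two groups in (11). By Step 1, $\mathcal J/\mathcal J'$ is generated by its component of degree $n-p+1$ in $H$, and this component has real dimension at most $\binom n{p-1}$. The $\binom n{p-1}$ forms $J_I$ have this degree. They therefore generate $\mathcal J/\mathcal J'$ if they are linearly independent modulo $\mathcal J'$.

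Suppose that $\sum a_IJ_I\in\mathcal J'$ with real $a_I$, and fix one $I$. Since $\dim Y=n-p$, we can give $H_I$ numerical values for which $H_Iw=0$ has no solution on $Y$. Set the other rows of $H$ to zero. Then all other determinants vanish, and $a_IJ_I$ lies in the ideal of $\mathbb C[w]$ generated by the $n+1$ forms $q_1,\dots,q_p,H_Iw$. Their Jacobian determinant is $2^pJ_I$.

If $n+1$ complex forms of positive degree in $n+1$ variables have no common nontrivial zero, their Jacobian determinant does not lie in the ideal they generate [16]. Hence $a_I=0$. This proves that (11) generates $\mathcal J$.

*Step 3: the solutions.* Let $H_*$ be a complex matrix.

Suppose first that $H_*w=0$ has no solution on $Y$. Since $X$ is proper over $\mathcal A$, it is empty over a Zariski neighbourhood of $H_*$, and $F$ is exact there. A bounded exact complex of free modules splits, so $F(H_*)$ is exact. By nonsingularity, this applies to $H_*=\sum\mu_jG_j$ for every $\mu\neq0$. Thus the hypothesis of Lemma 3.1 holds.

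Suppose next that $H_*w_*=0$ with $w_*\in Y$. Then evaluation at $w_*$ is a nonzero solution at $H_*$. If $H_*$ has rank $n$, the forms of degree $p$ modulo the entries of $H_*w$ form a one-dimensional space, so this solution is unique up to a factor.

Assertions 1–3 now follow from Lemma 3.1.

*Step 4: the order and the degree.* By (13),

$$\begin{aligned}\pi_F(\tau)&=\sum_{r,i}(-1)^{r+i}\binom nr\binom pi\tau^r\,[\xi^n](1-\xi)^{r+2i-p-1}\\ &=[\xi^{n-p}]\ (1-\tau+\tau\xi)^n\,(2-\xi)^p(1-\xi)^{-p-1}.\end{aligned}$$

Write $(2-\xi)^p(1-\xi)^{-p-1}=\sum_l\sigma_l\xi^l$. Then

$$\frac{\pi_F(\tau)}{(1-\tau)^p}=\sum_{k=0}^{n-p}\binom nk\sigma_{n-p-k}\,\tau^k(1-\tau)^{n-p-k}.$$

This polynomial has degree at most $n-p$. Its value at $\tau=1$ is $\binom n{n-p}\sigma_0=\nu$. □

In particular, nonsingular constraints admit at most $\nu$ multipliers for any objective, however many stationary points there are.

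### 4.2 Minimality of the Order

One might hope for a smaller eigenvalue problem that keeps the minimizer and omits other stationary points. The next theorem excludes this. The count of solutions in its proof is that of [11], and we add that a single component of $\lambda$ separates them.

Assume that $1\le p<n$ and that the constraints are nonsingular. Put $\chi(C,b,\theta)=\det(\theta I-M_1)$.

**THEOREM 4.2.** The polynomial $\chi$ is irreducible.

Moreover, let $K_1-\theta K_0$ be a square pencil whose entries are rational functions of $(C,b)$ and whose determinant is not identically zero. Suppose that, for each objective in a nonempty open set of real objectives, the pencil is singular at $\theta=\lambda_1$ for at least one multiplier $\lambda$. Then its order is at least $\nu$.

**PROOF.** Let $D$ be the dimension of the space of complex objectives. Let $Z$ be the set of all $(C,b,\lambda,w)$ with $w\in Y$ and $H(\lambda)w=0$.

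The variety $Y$ is a smooth complete intersection of positive dimension. It is therefore connected [8, Exercise III.5.5], and hence irreducible. For $w=(w_0,z)\ne0$, the map $(C,b)\mapsto Cz-bw_0$ is onto $\mathbb C^n$. So $Z$ is a vector bundle over $Y$. It is irreducible of dimension $D$, and its $n+p$ equations have independent differentials.

Every eigenvalue of $M_1$ extends to a joint eigenvalue. By Theorem 4.1, the zero set of $\chi$ is thus the image of $Z$ under the projection to $(C,b,\lambda_1)$. Hence $\chi$ is a power of an irreducible polynomial. We show that it has $\nu$ distinct roots for a generic objective.

By Sard's theorem, all solutions of (6) are simple for a generic objective. By nonsingularity, homogenizing $\lambda$ adds no solutions. On $\mathbb P^n\times\mathbb P^p$ we have $p$ equations of bidegree $(2,0)$ and $n$ of bidegree $(1,1)$, so Bézout's theorem gives $\nu$ solutions. The part of $Z$ with $w_0=0$ has dimension less than $D$. Generically, therefore, all solutions have the form $w=(1,z)$.

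Suppose that two different solutions $(\lambda,z)$ and $(\lambda',z')$ have $\lambda_1=\lambda_1'$. By nonsingularity $z$ determines $\lambda$, so $z\ne z'$. The tuples $(z,z',\lambda,\lambda')$ with feasible $z,z'$ and $\lambda_1=\lambda_1'$ depend on

$$2(n-p)+2p-1=2n-1$$

parameters. Each imposes $2n$ independent linear conditions on the objective, since $(C,b)\mapsto(Cz-b,Cz'-b)$ is onto $\mathbb C^{2n}$. The objectives concerned form a set of dimension at most $D-1$. This proves that $\chi$ is irreducible.

Finally, let $f(C,b,\theta)$ be $\det(K_1-\theta K_0)$ with denominators cleared. The resultant of $f$ and the monic polynomial $\chi$ with respect to $\theta$ vanishes on an open set of real objectives, and so it vanishes identically. Hence $\chi$ divides $f$, and $f$ has degree at least $\nu$ in $\theta$. □

## 5 EIGENVALUE PROBLEM OF LOW DEGREE

The determinants $J_I$ cause the degree bound in Theorem 4.1 to grow with $n$. We now avoid them, at the price of a larger order and of additional eigenvalues.

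Suppose that $H$ has rank $n$ and that $Hw=0$ with $w\neq 0$. Then $q_j(w)=0$ says that $Q_jw$ lies in the range of $H^T$. So (6) becomes

$$Hw=0,\qquad Q_jw=H^T\gamma_j,\quad j=1,\dots,p. \tag{14}$$

For each $j$ this is a bordered system of order $2n+1$, of the type used in [2,15]. The $p$ systems are all singular wherever $H(\lambda)$ has rank less than $n$. If nonempty, this set has codimension at most two, so for $p\ge3$ it is infinite. We therefore couple the systems through minors.

Let $S\subseteq\{1,\dots,p\}$ and $I\subseteq\{1,\dots,n\}$ with $|S|=|I|$. The symbol $\gamma_{S,I}$ will stand for the minor with rows $S$ and columns $I$ of the matrix with rows $\gamma_j^T$. The empty minor is $1$. As unknowns we take the symbols

$$w^\beta\gamma_{S,I},\qquad |\beta|=p-|S|,$$

and give them degree $|\beta|$. Let $\epsilon(a,I)=(-1)^{|\{a'\in I\,:\,a'<a\}|}$. The first group of relations is

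$$(Hw)_a\,w^\beta\gamma_{S,I},\qquad |I|=|S|,\quad|\beta|=p-|S|-1. \tag{15}$$

The second group, for $|I|=|S|-1$, $|\beta|=p-|S|$ and $0\le k\le n$, is

$$w^\beta\Big(\sum_{j\in S}\epsilon(j,S)\,(Q_jw)_k\,\gamma_{S\setminus\{j\},I}-\sum_{a\notin I}\epsilon(a,I)\,H_{ak}\,\gamma_{S,I\cup\{a\}}\Big). \tag{16}$$

For actual minors, the bracket is the determinant with rows $j\in S$ whose first column is $(Q_jw-H^T\gamma_j)_k$ and whose other columns are $(\gamma_j)_a$, $a\in I$. Thus (14) implies that (15) and (16) vanish.

### 5.1 Solvability

Assume that $1\le p\le n$ and that the constraints are strongly nonsingular.

**THEOREM 5.1.** The relations (15), (16) yield commuting matrices $\tilde M_1,\dots,\tilde M_p$ of order

$$\tilde\nu=\sum_{a=0}^p\binom pa\binom na\binom n{p-a},$$

whose entries are real polynomials in $(C,b)$ of degree at most $p+1$. For every objective, each multiplier is a joint eigenvalue, and each joint eigenvalue with $\operatorname{rank}H(\lambda)=n$ is a multiplier. For fixed $p$, the matrices can be formed in $O(n^{3p})$ arithmetic operations.

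**PROOF.** *Step 1: the complex.* On $\mathbb P^n\times\mathbb P^n$, with coordinates $(v,w)$, consider the equations

$$Hv=0,\qquad Hw=0,\qquad v^TQ_jw=0,\quad j=1,\dots,p. \tag{17}$$

Let $\mathcal K$ be their Koszul complex, twisted by $\mathcal O(-1,p)$. A choice of $r$, $l$ and $i$ equations from the three groups contributes to $\mathcal K_{r+l+i}$ a summand

$$\mathcal O(-1-r-i,\ p-l-i),$$

to which we give degree $r+l+p-n$.

The first twist is negative and the second is at least $-n$. By the Künneth formula, the summand has cohomology only in degree $n$, and only if $r+i\ge n$ and $l+i\le p$. Put $F_k=\mathrm H^n(\mathcal K_{k+n})$. For the contributing summands,

$$0\le k=(r+i-n)+l\le p,\qquad 0\le r+l+p-n\le2p.$$

Thus $F$ has the shape (9), and $\deg\pi_F\le2p$.

If (17) has no solution for $H=H_*$, the specialized Koszul complex is exact. All its terms have cohomology in the single degree $n$, so $F(H_*)$ is exact too. By (8), Lemma 3.1 applies.

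*Step 2: the relations.* In $F_0$ we have $l=0$ and $r=n-i$. Let $S$ index the chosen bilinear equations, and let $I$ index the entries of $Hv$ that were not chosen. This identifies the basis of $F_0$ with the unknowns $w^\beta\gamma_{S,I}$, of degree $p-i$.

There are two kinds of summands in $F_1$. Those with $l=1$ and $r=n-i$ map to (15). Those with $l=0$ and $r=n-i+1$ contain the factor $\mathrm H^n(\mathcal O(-n-2))$, whose basis is dual to $v_0,\dots,v_n$. Multiplication by a linear form in $v$ sends the $k$-th basis element to the coefficient of $v_k$. This coefficient is $(Q_jw)_k$ for $v^TQ_jw$, and it is $H_{ak}$ for $(Hv)_a$.

Order the bilinear equations first. The Koszul signs of these two terms are then $\epsilon(j,S)$ and $(-1)^{i+a-1}\epsilon(a,I)$. Multiply each basis element of $F_0$ with index set $I$ by

$$(-1)^{\binom{|I|}2+\sum_{a\in I}(a-1)}.$$

The image becomes (16), up to an overall sign.

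*Step 3: the eigenvalues.* Fix $w\in Y$. If $H_*w=0$ and $H_*$ has rank $n$, then (14) provides a nonzero solution at $H_*$. Such matrices are dense in the linear space $\{H_*:H_*w=0\}$, and the existence of a nonzero solution is a closed condition. Hence every multiplier is a joint eigenvalue.

Conversely, if $\lambda$ is a joint eigenvalue, then $F(H(\lambda))$ is not exact, so (17) is solvable. If $H(\lambda)$ has rank $n$, then $v$ and $w$ are parallel, and (17) reduces to (6).

*Step 4: the order and the cost.* Applying (13) to both factors gives

$$\pi_F(\tau)=\tau^{p-n}[\xi^n\eta^n]\ (1-\tau+\tau\xi)^n(1-\tau+\tau\eta)^n\,\frac{(\xi+\eta-\xi\eta)^p}{(1-\eta)^{p+1}}.$$

Every monomial $\xi^a\eta^{a'}$ of the last factor has $a+a'\ge p$. It contributes its coefficient times

$$\binom na\binom n{a'}(1-\tau)^{a+a'}\tau^{n+p-a-a'}.$$

After division by $(1-\tau)^p$, only the monomials of $(\xi+\eta)^p$ contribute at $\tau=1$. This gives $\tilde\nu$. Since $\deg\pi_F\le2p$, we have $d\le p$.

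For fixed $p$ there are $O(n^p)$ unknowns and relations, and a bounded number of monomials in $\lambda$ of degree at most $p+1$. The elimination in Section 3.2 therefore takes $O(n^{3p})$ operations. □

### 5.2 The Case of One Constraint

For the sphere alone, write $w=(w_0,z)$. The relations say

$$(C-\lambda I)z=b\,w_0,\qquad z=(C-\lambda I)\gamma,\qquad s^2w_0=b^T\gamma .$$

The entries of $\gamma$ and $z$ can be taken as $\mathcal B$. Eliminating $w_0$ gives

$$\tilde M_1=\begin{bmatrix}C&-I\\-s^{-2}bb^T&C\end{bmatrix},$$

which is the matrix in equation (34) of [7].

## 6 SELECTING THE MINIMIZER

Let the constraints be nonsingular, with the sphere as the first one, and suppose that (4) is feasible. A minimizer exists by compactness. The gradients of the constraints are independent there, so it has a real multiplier. By Theorem 4.1, this is a joint eigenvalue of $M_1,\dots,M_p$.

For each real joint eigenvalue $\lambda$ there are two possibilities.

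1. $C(\lambda)$ is nonsingular. Then $w_0\ne0$ in (6), and $z=C(\lambda)^{-1}b(\lambda)$ is feasible. It is the only stationary point with this multiplier.
2. $C(\lambda)$ is singular. The stationary points with this multiplier are the real solutions of (5) that satisfy the constraints. As in Theorem 5.3 of [7], there may be none, one or many.

In either case, (5) shows that all stationary points belonging to $\lambda$ have the objective value

$$-b(\lambda)^TC(\lambda)^+b(\lambda)-\sum_j\lambda_jc_j .$$

The minimum of (4) is the least of these values over those $\lambda$ that have a stationary point.

In the second case, a system of $p$ quadratic equations on the solution space of (5) remains. It can be avoided by changing $b$ alone. Since $C_1=I$, the polynomial $\det C(\lambda)$ is not identically zero. So the complex pairs $(z,\lambda)$ with $z$ feasible and $\det C(\lambda)=0$ form a set of dimension at most $n-1$. Each pair determines $b$ through (5). Hence, for every $C$ and almost every $b$, all stationary points fall under the first case. A change of $b$ of norm $\varepsilon$ preserves the feasible set and changes the objective on it by at most $2s\varepsilon$.

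For $p=1$, an eigenvalue to the left of the spectrum of $C$ is real and gives the minimizer [1,7]. This carries over as follows.

**THEOREM 6.1.** Let the constraints be nonsingular and the objective real. At most one joint eigenvalue $\lambda$ of $M_1,\dots,M_p$ makes $C(\operatorname{Re}\lambda)$ positive definite. If there is one, it is real, and $C(\lambda)^{-1}b(\lambda)$ is the unique minimizer of (4).

**PROOF.** Write $\lambda=\alpha+\mathrm i\mu$ with real $\alpha,\mu$, and suppose that $C(\alpha)$ is positive definite. Then $C(\lambda)$ is nonsingular, so (6) has a solution $w=(1,z)$. Write $z=u+\mathrm iv$ with real $u,v$, and put $r=\sum_j\mu_j(C_ju-b_j)$.

The imaginary part of (5) is $C(\alpha)v=r$. The imaginary part of $\sum_j\mu_jq_j(w)=0$ is $2v^Tr=0$. Thus $v^TC(\alpha)v=0$, which gives $v=0$ and $r=0$. Now $\mu$ and $w$ satisfy (7), and so $\mu=0$.

The Lagrange function for this $\lambda$ is strictly convex, has its minimum at the feasible point $z$, and agrees with the objective on the feasible set. Hence $z$ is the unique minimizer. By nonsingularity it determines $\lambda$. □

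## 7 COMPARISON OF THE FORMULATIONS

Table 1 lists the orders for $n=10$. The last column is the order of the Kronecker product of the $p$ bordered systems (14).

Table 1: Orders for $n=10$

| $p$ | Theorem 4.1 | Theorem 5.1 | $(2n+1)^p$ |
|---|---|---|---|
| 1 | 20 | 20 | 21 |
| 2 | 180 | 290 | 441 |
| 3 | 960 | 2940 | 9261 |
| 4 | 3360 | 22170 | 194481 |

*Least order.* Theorem 4.1 applies to all nonsingular constraints. Its joint eigenvalues are exactly the multipliers of (6), and for $p<n$ its order is minimal in the sense of Theorem 4.2. The bound on the degree of its entries grows with $n$.

*Low degree.* Theorem 5.1 requires strong nonsingularity and may have additional eigenvalues where $H(\lambda)$ loses rank. The bound on the degree of its entries is independent of $n$.

All our statements concern exact arithmetic. The experiments in [7] show a loss of accuracy already for $p=1$, and we make no claim about the conditioning of either formulation.
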